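# Gradient Training Needs Polynomially Many Samples for Variable Selection in Group-Sparse Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-layer transformer trained on the population loss is known to find the one group of variables, among $D$ groups, that determines a binary label. For groups of fixed size, $O(\log D)$ examples suffice to identify this group. We show that the same transformer, trained from zero on $n=D^\nu$ examples, falls exponentially short of this benchmark. For $\nu<2/3$, gradient flow fits the sample while its attention stays uniform and its test error stays at $1/2+o(1)$, up to time $\exp(D^c)$. The exponent $2/3$ is the exact threshold at which attention starts to single out the relevant group. With a constant learning rate, gradient descent is at chance level for every $\nu<1$. The two-step selection seen under the population loss occurs for $\nu>3$ and fails for $\nu<3$.

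## 1 Introduction

Attention is often described as a mechanism for variable selection. Several analyses of training support this description (Jelassi et al., 2022; Wang et al., 2024; Marion et al., 2024). Most of this theory concerns the population loss. The statistical purpose of variable selection, however, is to save samples, and a population analysis cannot show whether this saving occurs.

Zhang, Meng and Cao (2025) provide a setting in which to ask the question precisely. The input consists of $D$ Gaussian groups of dimension $d$, and the label is a halfspace of one group. They prove that population gradient descent from zero makes a one-layer transformer attend almost exclusively to that group, and they call this selection optimal. They also show that the trained attention makes downstream learning sample-efficient. The number of samples needed for pre-training is left open.

There is a natural benchmark. By solving $D$ linear programs, one can find a halfspace of a single group that fits the sample. Its error is $O((d\log n+\log D)/n)$ with high probability, by Blumer et al. (1989) and a union bound over groups. We show that the population result cannot be extended to any comparable sample size. Our contributions are as follows.

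1. For $n=D^\nu$ with $\nu<2/3$, gradient flow drives the training loss to zero, while attention remains uniform and test error remains at chance up to time $\exp(D^c)$ (Theorem 3.2). All parameters are trained. The sample is memorized by two blocks that vanish identically under the population loss.
2. The exponent is sharp for attention. For $2/3<\nu<1$, the relevant group, and only that group, receives an arbitrarily large multiple of the uniform weight before the training loss has moved (Theorem 3.3).
3. At the constant learning rate of Zhang et al. (2025), two-step selection has threshold $n=D^3$. For every $\nu<1$, attention freezes on irrelevant groups and the test error stays at chance for $\exp(D/n)$ steps (Theorem 4.1).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\operatorname{av}_k$ for an average over the index $k$, and $\operatorname{rms}(z)=(\operatorname{av}_k|z_k|^2)^{1/2}$. Limits are taken as $D\to\infty$, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\log D$.

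## 2 Additional related works

**Population dynamics of attention.** Zhang et al. (2026) treat a class of teacher models that includes group-sparse regression. They use the population loss and position-only attention, which removes the two blocks responsible for Theorem 3.2. Varre et al. (2026) prove that logistic gradient flow on a value–softmax model eventually makes attention one-hot. In our model, attention stays uniform long after the sample has been fitted.

**Attention with finite samples.** Oymak et al. (2023) and Vural et al. (2026) analyze three gradient steps on token-retrieval tasks. The latter also prove a lower bound for methods that see noisy statistics of the initial attention outputs. Arnaboldi et al. (2025) study online SGD for sequence single-index models. Magen et al. (2024) establish benign and harmful overfitting for signal and noise tokens in high dimension. Our tokens have fixed dimension, our labels are noiseless, and we follow the empirical trajectory for a stretched-exponential time.

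**Lower bounds and techniques.** Rotation-invariant algorithms cannot exploit sparsity (Ng, 2004; Ghosh et al., 2026). These bounds do not apply here, because the transformer is not invariant under rotations that mix groups. Our proof borrows the spectral view of early training (Stöger and Soltanolkotabi, 2021), the balancing of factors (Du et al., 2018), and the logarithm of the loss as a potential (Lyu and Li, 2020).

## 3 Gradient flow memorizes "group sparse" data

We first recall the data distribution and architecture of Zhang et al. (2025).

**Group sparse learning problem.**

**Definition 3.1.** Fix $d\ge1$, $\sigma>0$, $\nu>0$ and a unit vector $v^*\in\mathbb R^d$, and let $\star\in[D]$. An input $X=[x_1,\dots,x_D]$ has independent $N(0,\sigma^2I_d)$ columns, and its label is $y=\operatorname{sign}(v^{*\top}x_\star)$. The sample consists of $n=\lfloor D^\nu\rfloor$ independent pairs $(X_i,y_i)$.

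We call $X$ *regular* if $\max_k|x_k|\le\log D$. A fresh input is regular with high probability.

**One-layer transformer.** The positional encodings $p_j=(\sin\frac{\pi jm}{D+1})_{m\in[D]}$ are orthogonal, with $|p_j|^2=\rho:=(D+1)/2$. For tokens $z_j=(x_j,p_j)$, set
$$
S_{kj}=\frac{\exp(z_k^\top Wz_j)}{\sum_l\exp(z_l^\top Wz_j)},\qquad f(X)=\sum_{j,k}S_{kj}\,v^\top z_k .
$$
The parameters $\theta=(v,W)$ split into blocks $v_1,v_2,W_{11},W_{12},W_{21},W_{22}$. Index 1 refers to features and index 2 to positions.

**Loss function and training algorithm.** Let $\ell(m)=\log(1+e^{-m})$ and $L(\theta)=\operatorname{av}_i\ell(y_if(X_i))$. In this section we study the gradient flow $d\theta/dt=-\nabla L$ with $\theta(0)=0$. The test error is $\mathbb P(yf(X)\le0)$ for a fresh pair.

**The lower bound and its sharpness.**

**Theorem 3.2.** Let $0<\nu<2/3$. There is $c>0$ such that, with high probability, the following hold uniformly over $0<t\le\exp(D^c)$.

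1. Attention is uniform: $|DS_{kj}-1|\le D^{-c}$ for all $k,j$ and every regular input.
2. The sample is fitted: $L(\theta(t))\le1/t$.
3. The test error is $1/2+o(1)$.
4. Two blocks dominate: for $t\ge1$,
$$|v_1|+|W_{11}|+|W_{21}|+|W_{22}|\le D^{-c}\min\{|v_2|,|W_{12}|\}.$$

The training error is thus zero from time $2n$ on. Neither early stopping nor any polynomial amount of further training improves on guessing, although the benchmark has error $\tilde O(D^{-\nu})$ on the same sample.

**Theorem 3.3.** Let $2/3<\nu<1$ and fix $\Lambda>1$. With high probability, there is a time at which $L=\log2-o(1)$ and, for every regular input and every $j$,
$$DS_{\star j}\ge\Lambda,\qquad DS_{kj}=1+o(1)\quad\text{for all }k\ne\star .$$

## 4 Constant learning rates

We now use the algorithm of Zhang et al. (2025), with the empirical loss in place of the population loss:
$$\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L(\theta^{(t)}),\qquad \theta^{(0)}=0,\qquad \eta>0\text{ fixed}.$$
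Under the population loss, selection is complete at the second iterate.

**Theorem 4.1.** With high probability over the sample, the following hold. Each bound on $S$ holds with probability $1-o(1)$ over a fresh input.

1. If $\nu>3$, then $\min_jS^{(2)}_{\star j}\ge1-e^{-cD}$.
2. If $\nu<3$, then $\max_jS^{(2)}_{\star j}\le e^{-D}$.
3. If $\nu<1$, then uniformly over $2\le t\le\exp(D/n)$, we have $\max_jS^{(t)}_{\star j}\le e^{-D}$ and the test error is $1/2+o(1)$.

The cause is the random imbalance of the labels. The first step creates an intercept of order $D^2/\sqrt n$, which dominates every prediction when $n\ll D^3$. The second step then sees only one class. It directs attention to the token with the most extreme projection, whatever its position.

## 5 Proof sketch

We state three lemmas, proved in Appendix B, and deduce Theorem 3.2 from them.

**Coordinates and a new clock.** Put $\beta=\rho/D$, $\kappa=\beta\sigma$, and
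$$u=v_1,\quad c_k=v_2^\top p_k,\quad A=W_{11},\quad q_j=W_{12}p_j,\quad r_k=W_{21}^\top p_k,\quad B_{kj}=p_k^\top W_{22}p_j .$$
The logits are $h_{kj}=B_{kj}+x_k^\top q_j+r_k^\top x_j+x_k^\top Ax_j$. Define
$$\gamma_k=c_k-\operatorname{av}_lc_l,\qquad q=\operatorname{av}_jq_j,\qquad b_k=\operatorname{av}_jB_{kj},$$
$$P_{kj}=DS_{kj},\qquad a_k=\gamma_k+u^\top x_k,\qquad g_{kj}=P_{kj}(a_k-\operatorname{av}_lP_{lj}a_l).$$

Let $F_i=f(X_i)$, $m_i=y_iF_i$ and $\bar m=\operatorname{av}_im_i$. The gradient weights are $\omega_i=y_i|\ell'(m_i)|/n$. Set $N=|\omega|$ and $w=\omega/N$, so that initially $w=\hat y:=(y_i/\sqrt n)_i$.

Write $\langle\varphi\rangle=\sum_iw_i\varphi(X_i)$. In the clock $d\tau=DN\,dt$, the flow is $\theta'=-\nabla L/(DN)$, which reads
$$
\begin{aligned}
u'&=\langle\operatorname{av}_{kj}P_{kj}x_k\rangle,& c_k'&=\beta\langle\operatorname{av}_jP_{kj}\rangle,& B_{kj}'&=\beta^2\langle g_{kj}\rangle,\\
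q_j'&=\beta\langle\operatorname{av}_kg_{kj}x_k\rangle,& r_k'&=\beta\langle\operatorname{av}_jg_{kj}x_j\rangle,& A'&=\langle\operatorname{av}_{kj}g_{kj}x_kx_j^\top\rangle .
\end{aligned}\tag{5.1}
$$
With $T_k=x_kx_k^\top-\sigma^2I$, let $\xi=\langle1\rangle$, $\mu_k=\langle x_k\rangle$ and $\Gamma_k=\langle T_k\rangle$. These are linear in $w$, and we display the argument when other weights are used. The symbols $\bar x,\bar T,\bar\mu,\bar\Gamma$ denote averages over $k$.

**An unstable direction that memorizes.** Near the origin, the output is roughly a constant plus $\sum_k(u+\gamma_kq)^\top x_k$. The factors $q$ and $\gamma$ grow together, and they fit the sample when $|q|\approx n^{1/4}/\sqrt D$. The relevant logit $b_\star$ is then of order $n|q|^2=n^{3/2}/D$. This explains the exponent $2/3$.

To make this precise, define the scales
$$R=\frac{e^{\kappa\tau}}{D\sqrt n},\qquad V=\frac1{\sqrt{nD}},\qquad Z=R+V,\qquad M=\frac{DZ^2}{\sqrt n}.$$
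For $\nu\in(0,1)\setminus\{2/3\}$, define the polynomially small number $\varepsilon$ by
$$\varepsilon^2=\max\Big\{n^{-1/4},\ \sqrt{n/D},\ \min\big(n^{3/4}D^{-1/2},\,n^{-3/4}D^{1/2}\big)\Big\}.$$

We use the norms $\|z\|_\circ=\max\{\operatorname{rms}(z),\max_k|z_k|/\sqrt n\}$ and $\|(z_{kj})\|_{\circ\circ}=\|(\|z_{k\cdot}\|_\circ)_k\|_\circ$. Set
$$\Delta=|A|+\|r\|_\circ+\|(q_j-q)\|_\circ+\|(B_{kj}-b_k)\|_{\circ\circ},$$
$$Y=|q|+\|\gamma\|_\circ+|u|+\|b\|_\circ+\sqrt n\,\Delta .$$

Fix $K\ge1$, and let $H=D^\iota$ for a sufficiently small constant $\iota>0$. Let $\bar\tau$ be the first time that $\max\{M,nZ^2\}=H$ or $\sqrt nY=K$.

We write $x\preceq x'$, or $x=\widehat O(x')$, if $|x|\le H^Cx'$ for large $D$, **with $C$ independent of $\iota$**. This notation absorbs logarithms. Since $\iota$ is chosen last, every quantity $\widehat O(\varepsilon)$ is polynomially small.

The instability is seeded by the sampling fluctuation
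$$\chi=\beta\bar\Gamma(\hat y)\hat u,\qquad \hat u=\frac{2\bar\mu(\hat y)}{\sigma^2\sqrt n},\qquad \hat e=\frac\chi{|\chi|}.$$
Using the actual weights $w(\tau)$, define $\phi\in\mathbb R$ and $\alpha\in\mathbb R^n$ by
$$\phi'=\kappa\,w\cdot\alpha+|\chi|,\qquad\alpha'=\kappa\phi w,\qquad\phi(0)=0,\quad\alpha(0)=0.\tag{5.2}$$
Both $w_i$ and $\alpha_i$ have the sign of $y_i$, so $\phi$ and $\hat y\cdot\alpha$ are nondecreasing. Also $(\phi^2-|\alpha|^2)'\ge0$, which gives $|\alpha|\le\phi\le|\chi|e^{\kappa\tau}/\kappa$.

**Lemma 5.1.** Let $\nu\in(0,1)\setminus\{2/3\}$. With high probability, the following hold on $[0,\bar\tau]$.

1. $Y\preceq Z$, $\ |u|+\operatorname{rms}(b)\preceq V+\varepsilon Z$, $\ \sqrt n\Delta\preceq\varepsilon Z$, and $\max_{k\ne\star}(|\gamma_k|+|b_k|)\preceq\varepsilon$.
2. $q=\phi\hat e+\widehat O(\varepsilon R)$, $\ \operatorname{rms}(\gamma)=|\alpha|+\widehat O(\varepsilon R)$, and $\bar m=\sigma D\phi(\hat y\cdot\alpha)/\sqrt n+\widehat O(\varepsilon)$.
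3. $|w-\hat y|\le\operatorname{rms}(F)\preceq n^{-1/2}+\sqrt M$, $\ L\preceq\sqrt nN$, and $\int_0^{\bar\tau}|\xi|\preceq\varepsilon$.

For the rest of this section, let $\nu<2/3$ and $K=1$. Then $nZ^2\le\varepsilon^4M$. Hence $\sqrt nY\preceq\varepsilon$, and $\bar\tau$ is the time at which $M=H$.

**The loss collapses before attention moves.**

**Lemma 5.2.** With high probability, $\phi\ge|\alpha|\succeq R$ on $[2,\bar\tau]$, and $L(\bar\tau)\le\exp(-D^c)$.

**The classifier is nearly linear on fresh inputs.** Let $\Xi=\operatorname{rms}((u+\gamma_kq)_k)$, so that $\Xi^2=|u|^2+|q|^2\operatorname{rms}(\gamma)^2$.

**Lemma 5.3.** With high probability, $\Xi>0$ and $Y^2\preceq\Xi$ on $(0,\bar\tau]$. Moreover, $f(X)-\sum_k(u+\gamma_kq)^\top x_k$ is $\widehat O(\varepsilon\sqrt D\,\Xi)$-Lipschitz on the regular inputs.

*Proof of Theorem 3.2.* On $[0,\bar\tau]$ we have $|\nabla_\theta F_i|\le CD^2$. Since $|\ell'|\le\ell$, it follows that $\frac d{dt}(1/L)\le CD^4$. By Lemma 5.2, $\bar\tau$ corresponds to a time $t\ge\exp(D^c)$, after decreasing $c$. It therefore suffices to work on $(0,\bar\tau]$.

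On regular inputs, $|h_{kj}|\preceq\sqrt nY\preceq\varepsilon$. This proves the first conclusion. Since $L$ is decreasing,
$$t=\int_0^\tau\frac{1}{DN}\preceq\frac{\sqrt n}{DL(\tau)},$$
which proves the second.

If $t\ge1$, this bound gives $L=o(1)$, so $\operatorname{rms}(F)\ge1/2$. Then $M\succeq1$ and $V\preceq\varepsilon R$. By Lemmas 5.1 and 5.2, $|v_2|,|W_{12}|\succeq R$, while the other four blocks are $\widehat O(\varepsilon R)$. This proves the fourth conclusion.

For the third, extend the remainder in Lemma 5.3 to all inputs with the same Lipschitz constant. By the Gaussian Poincaré inequality, its variance is $o(D\Xi^2)$. Also,
$$|u+\gamma_\star q|\le\Xi+\sqrt nY^2=o(\sqrt D\,\Xi).$$
With probability $1-o(1)$ over $X$, we therefore have
$$f(X)=\text{constant}+\sum_{k\ne\star}(u+\gamma_kq)^\top x_k+o(\sqrt D\,\Xi).$$
The sum is Gaussian with standard deviation $(1+o(1))\sigma\sqrt D\,\Xi$, so the last term changes the sign with probability $o(1)$. The sum is also independent of $y$. Thus the test error is $1/2+o(1)$. ∎

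## 6 Conclusions and limitations

Variable selection under the population loss does not imply sample-efficient variable selection. For both training procedures studied here, sampling noise activates blocks that symmetry would keep at zero, and these blocks prevent learning at polynomial sample sizes.

Theorem 3.3 proves sharpness for attention. We do not prove that the test error vanishes above $D^{2/3}$. For $1\le\nu<3$, Theorem 4.1 concerns only the second iterate and does not exclude later recovery. We also leave open growing group size and learning rates tuned as a function of $D$.

## Appendix A Detailed comparison with Zhang et al. (2025)

We use the same distribution, architecture, positional encodings and initialization as Zhang et al. (2025). They show by sign symmetry that $v_2$, $W_{12}$ and $W_{21}$ remain zero, and they obtain selection through $W_{22}$.

A finite sample breaks this symmetry. Under gradient flow, the pair $(v_2,W_{12})$ then grows exponentially in $\tau$. At a constant learning rate, $W_{12}$ overrides $W_{22}$ at the second step when $\nu<3$. Appendix D follows their approach of computing the first two iterates explicitly. Their downstream theorem starts from population-trained attention, so our bounds concern the cost of obtaining that starting point.

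## Appendix B Proof in Section 5

We work on the event of Lemma E.1, with $\tau\le\bar\tau\le C\log D$. Put $\zeta=Z+D^{-1/2}$. The definitions give
$$\sqrt n\zeta\preceq1,\qquad ZD^{-1/2}\le2R,\qquad Z^2+\sqrt nZ\zeta^2\preceq\varepsilon R,\qquad nZ^2M\preceq\varepsilon^2.\tag{B.1}$$
We use a continuity argument with the hypothesis
$$|q|+\|\gamma\|_\circ+\varepsilon\Delta\le HR,\qquad Y\le HZ.\tag{B.2}$$
It holds initially, and we will improve it strictly on any interval where it holds.

Since $\sqrt nY\le K$, the quantities $\gamma_k,B_{kj},a_k,h_{kj},P_{kj}$ are bounded by constants on regular inputs. Also $(\operatorname{av}_kc_k)'=\beta\xi$ is bounded by $\sqrt n$, so the solution in the clock $\tau$ exists up to $\bar\tau$.

### B.1 Expansion of the gradient

Let $P_k^0,g_k^0$ be the quantities obtained from the query-independent logits $b_k+q^\top x_k$. Set $s_k=e^{b_k}/\operatorname{av}_le^{b_l}$. Then $s_k\le C$ and $\|s-1\|_\circ\preceq Z$. Define
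$$\delta_{kj}=h_{kj}-b_k-q^\top x_k,\qquad \Delta_{kj}=|B_{kj}-b_k|+|r_k|+|q_j-q|+|A|.$$
The array $(\Delta_{kj})$ has $\circ\circ$-norm at most $\Delta$. Its root mean square over either index has $\circ$-norm at most $\Delta$.

**Lemma B.1.** Assume (B.2). For every unit weight vector $w$,
$$
\begin{aligned}
\text{(a)}\quad&\langle P_k^0\rangle=s_k(\xi+q^\top\mu_k)+\widehat O(\varepsilon R),\\
\text{(b)}\quad&\langle g_k^0\rangle=s_k\big(\gamma_k\xi+(\gamma_kq+u)^\top\mu_k\big)+\widehat O(\varepsilon Z(1+|\xi|)),\\
\text{(c)}\quad&\langle\operatorname{av}_kg_k^0x_k\rangle=\operatorname{av}_ks_k\gamma_k\mu_k+(\bar\Gamma+\sigma^2\xi I)u+\widehat O(\varepsilon R(1+|\xi|)),\\
\text{(d)}\quad&\langle\operatorname{av}_kP_k^0x_k\rangle=\operatorname{av}_ks_k\mu_k+\widehat O(R(\varepsilon+|\xi|)).
\end{aligned}
$$
The errors in (a) and (b) are in $\circ$-norm. The same formulas hold with $\operatorname{av}_jP_{kj}$ and $\operatorname{av}_jg_{kj}$ in place of $P_k^0$ and $g_k^0$.

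Along the flow, the latter versions give $c_k'/\beta$, $b_k'/\beta^2$, $q'/\beta$ and $u'$. Note that $\gamma_k'=c_k'-\beta\xi$.

*Proof.* Let $\tilde x,\tilde T,\tilde\gamma$ be the averages of $s_kx_k,s_kT_k,s_k\gamma_k$. By (E1), on every training input, $\tilde x$, $\tilde T$ and $\operatorname{av}_ks_kx_k^{\otimes3}$ are $\widehat O(\zeta)$. By Cauchy–Schwarz and (E2),
$$\tilde\gamma=\widehat O(RZ),\qquad\langle\tilde x\rangle=\widehat O(\varepsilon),\qquad\langle\tilde T\rangle=\bar\Gamma+\widehat O(Z).$$
Expanding the softmax to second order in $q$ gives, successively,
$$
\begin{aligned}
P_k^0&=s_k\big[1+q^\top(x_k-\tilde x)+\tfrac12q^\top T_kq\big]+\widehat O(R^2\zeta),\\
\operatorname{av}_kP_k^0x_k&=\tilde x+(\sigma^2I+\tilde T)q+\widehat O(R\zeta^2),\\
\bar a:=\operatorname{av}_kP_k^0a_k&=\tilde\gamma+\sigma^2q^\top u+u^\top\tilde x+q^\top\operatorname{av}_ks_k\gamma_kx_k+\widehat O(RZ\zeta),\\
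g_k^0&=\gamma_kP_k^0+s_k(u^\top x_k+u^\top x_kx_k^\top q-\bar a)+\widehat O(RZ\zeta),\\
\operatorname{av}_kg_k^0x_k&=\operatorname{av}_ks_k\gamma_k(x_k+x_kx_k^\top q)+(\sigma^2I+\tilde T)u+\widehat O(Z\zeta^2).
\end{aligned}
$$
Apply $\langle\cdot\rangle$. Each remainder contributes $\widehat O(\sqrt nZ\zeta^2)=\widehat O(\varepsilon R)$. For the explicit terms, use $\langle x_kx_k^\top\rangle=\Gamma_k+\sigma^2\xi I$, (E2) and (B.1). This gives (a)–(d).

For the last assertion, Taylor-expand column $j$ in $\delta_{\cdot j}$ and average over $j$. The linear term is bounded by $C(|\bar\delta_k|+\operatorname{av}_l|\bar\delta_l|)$, where
$$\bar\delta_k=\operatorname{av}_j\delta_{kj}=(r_k+A^\top x_k)^\top\bar x.$$
The remainder is at most $C(\operatorname{av}_j\delta_{kj}^2+\operatorname{av}_{lj}\delta_{lj}^2)$. These errors have an input-independent majorant with $\circ$-norm $\widehat O(\Delta/\sqrt D+\sqrt n\Delta^2)$. Applying $\langle\cdot\rangle$ gives $\widehat O(\varepsilon^2\Delta+Y^2)=\widehat O(\varepsilon R)$. ∎

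The next bound will be exponentiated, so it must be free of logarithmic factors.

**Lemma B.2.** Let $E_{kj}=g_{kj}-g_k^0$. Each of
$$\|\langle E_{kj}\rangle\|_{\circ\circ},\quad\|\langle\operatorname{av}_jE_{kj}x_j\rangle\|_\circ,\quad\|\langle\operatorname{av}_kE_{kj}x_k\rangle\|_\circ,\quad|\langle\operatorname{av}_{kj}E_{kj}x_kx_j^\top\rangle|$$
is at most $C\sqrt nY(1+|\xi|)\Delta$.

*Proof.* Write $O_*(z)$ for a quantity bounded by $Cz(1+|x_k|+|x_j|)^C$. By (E1), $|\langle O_*(z)\rangle|\le C\sqrt nz$.

Interpolate linearly between the two sets of logits. Along this path, the input-dependent part of each logit is $O_*(Y)$ and uniformly $o(1)$. Hence $g_{kj}$ equals $\gamma_k$ times a bounded input-independent factor, plus $O_*(Y)$. Also $\operatorname{rms}_l(g_{lj})\le CY$ and $\operatorname{rms}_l(\delta_{lj})=O_*(\operatorname{rms}_l\Delta_{lj})$.

The derivative of $g_{kj}$ along the path is
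$$g_{kj}(\delta_{kj}-\operatorname{av}_lP_{lj}\delta_{lj})-P_{kj}\operatorname{av}_lg_{lj}\delta_{lj}.$$
Integrating gives
$$E_{kj}=G_{kj}(B_{kj}-b_k+r_k^\top x_j)+O_*\big(Y\Delta_{kj}+(Y+|\gamma_k|)\operatorname{rms}_l\Delta_{lj}\big),$$
where $G_{kj}$ is input-independent and $|G_{kj}|\le C|\gamma_k|\le C\sqrt nY$. The argument of $O_*$ has $\circ\circ$-norm at most $3Y\Delta$, so it contributes at most $C\sqrt nY\Delta$ to each quantity.

The main term contributes
$$G_{kj}\big((B_{kj}-b_k)\xi+r_k^\top\mu_j\big)\quad\text{and}\quad\operatorname{av}_jG_{kj}\big((B_{kj}-b_k)\mu_j+(\Gamma_j+\sigma^2\xi I)r_k\big)$$
to the first two quantities. Both satisfy the claimed bound by (E2). For the last two, use
$$C\sqrt n\operatorname{av}_k|\gamma_k|\Delta_{kj}\le C\sqrt nY\operatorname{rms}_k\Delta_{kj}.\qquad∎$$

### B.2 Proof of Lemma 5.1

**Step 1: the outputs and $u$.** For any unit weight vector $\tilde w\perp\mathbf 1$, parts (a) and (d) give
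$$\tilde w\cdot F=D\Big[\operatorname{av}_ks_k(u+\gamma_kq)^\top\mu_k(\tilde w)+\widehat O(\varepsilon Z^2)\Big].\tag{B.3}$$
Let $\tilde F$ be the centered version of $(F_i-Du^\top\bar x_i)_i$. By (B.3), $|\tilde F|\preceq DZ^2$, so $\operatorname{rms}(\tilde F)\preceq M$. We can thus write
$$F_i=\vartheta^\top\psi_i+\tilde F_i,\qquad\psi_i=(1,\sqrt D\bar x_i/\sigma),\qquad\vartheta=(\vartheta_0,\sigma\sqrt Du).$$
We have $\ell(m)=\log2-m/2+\log\cosh(m/2)$ and $L\le\log2$. With (E3), this implies
$$\operatorname{av}_i\log\cosh(\vartheta^\top\psi_i/2)\le\tilde O(n^{-1/2})|\vartheta|+\operatorname{rms}(\tilde F).$$
By (E3) and the Paley–Zygmund inequality, the left side is at least $c\min\{|\vartheta|,|\vartheta|^2\}$. Hence $|\vartheta|\le\tilde O(n^{-1/2})+\widehat O(\sqrt M)$, and
$$|u|\le\tilde O(V)+\widehat O(\varepsilon Z),\qquad\operatorname{rms}(F)\preceq n^{-1/2}+\sqrt M,\qquad\bar m\preceq n^{-1}+M.\tag{B.4}$$
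The identity
$$2\sqrt n\,\omega_i=\hat y_i-n^{-1/2}\tanh(F_i/2)\tag{B.5}$$
gives $|w-\hat y|\le\operatorname{rms}(F)$.

**Step 2: an energy estimate.** Let $\Psi=\log(\log2/L)$. Jensen's inequality gives $L\ge\ell(\bar m)$, and hence $0\le\Psi\le\bar m$. Writing $m_-=\max\{-m,0\}$, we also have $\ell(m)\le2|\ell'(m)|(1+m_-)$. Therefore
$$\Psi'=\frac{DN|\theta'|^2}{L},\qquad L\le2N\sum_i|w_i|(1+(m_i)_-)\preceq\sqrt nN.\tag{B.6}$$
It follows that $\int_0^\tau|\theta'|^2\preceq\sqrt n\,\bar m/D$. Since $|\xi|+|u'|\le C|\theta'|$,
$$\int_0^\tau(|\xi|+|u'|)\preceq\varepsilon D^{-1/2}+Z,\qquad\int_0^\tau\frac{Z|\xi|}R\preceq\varepsilon.\tag{B.7}$$
For the second bound, apply the first on unit intervals and use (B.1).

**Step 3: the irrelevant groups.** For $k\ne\star$, (E1), (E3) and Step 1 give $|\mu_k|\preceq1+\sqrt{nM}$. Thus $Z|\mu_k|\preceq\varepsilon$ by (B.1). Integrating (a) and (b) gives $|\gamma_k|+|b_k|\preceq\varepsilon$.

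Consequently, for every unit weight vector,
$$\operatorname{rms}((s_k-1)\mu_k)+\operatorname{rms}(\gamma_k\mu_k)\preceq\varepsilon,\tag{B.8}$$
since the index $\star$ contributes at most $C\sqrt{n/D}$. Integrating (b) once more yields $\operatorname{rms}(b)\preceq V+\varepsilon Z$.

**Step 4: the seed.** While $R\le V$, we have $M\le4n^{-3/2}$ and $|\vartheta|\preceq n^{-1/2}$. By (B.5),
$$2\sqrt n\,\omega=\hat y-\frac{(\vartheta^\top\psi_i)_i}{2\sqrt n}+\widehat O(n^{-3/2})$$
in Euclidean norm. Using (E3) and normalizing gives
$$|\xi|\preceq1,\qquad\bar\Gamma=\bar\Gamma(\hat y)+\widehat O(V),\qquad\bar\mu=\tfrac12\sigma^2\sqrt n(\hat u-u)+\widehat O(V).$$
By (d), $u'=\bar\mu+\widehat O(V)$. Solving this linear equation,
$$u(\tau)=\big(1-e^{-\sigma^2\sqrt n\tau/2}\big)\big(\hat u+\widehat O(V/\sqrt n)\big).\tag{B.9}$$
Over this phase, $\int|\beta\bar\Gamma u-\chi|\preceq V^2\le\varepsilon R(0)$. Once $R\ge V$, both $|\bar\Gamma u|$ and $|\chi|$ are $\widehat O(\varepsilon R)$. Therefore
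$$\int_0^\tau\frac{|\beta\bar\Gamma u-\chi|}R\preceq\varepsilon.\tag{B.10}$$

**Step 5: comparison with (5.2).** Equip pairs $(q,\gamma)$ with the norm $(|q|^2+\operatorname{rms}(\gamma)^2)^{1/2}$. By (a), (c) and (B.8),
$$q'=\beta\operatorname{av}_k\gamma_k\mu_k+\chi,\qquad\gamma_k'=\beta q^\top\mu_k,$$
up to an error $\widehat O(\varepsilon R+Z|\xi|+|\beta\bar\Gamma u-\chi|)$. By (E2), the linear part has operator norm $\kappa+O(\sqrt{n/D})$.

The pair $\big(\phi\hat e,(\hat e^\top\mu_k(\alpha)/\sigma)_k\big)$ satisfies the second equation exactly. By (E2), it satisfies the first up to $O(\sqrt{n/D}\,\phi)$. Moreover $\phi=\tilde O(R)$ by (E4). Grönwall's inequality, (B.7) and (B.10) give
$$|q-\phi\hat e|+\operatorname{rms}\big(\gamma_k-\hat e^\top\mu_k(\alpha)/\sigma\big)\preceq\varepsilon R.\tag{B.11}$$
In particular, $\operatorname{rms}(\gamma)=|\alpha|+\widehat O(\varepsilon R)$.

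We also have $\bar m=\hat y\cdot\tilde F/\sqrt n+\widehat O(n^{-1/2})$. Apply (B.3) to the centered version of $\hat y$, which is within $\tilde O(n^{-1/2})$ of $\hat y$. The term involving $u$ contributes $\widehat O(D|u|Z/\sqrt n)=\widehat O(\varepsilon)$ to $\hat y\cdot\tilde F/\sqrt n$. By (B.8), (B.11) and (E2), the rest is $\sigma D\phi(\hat y\cdot\alpha)/\sqrt n+\widehat O(\varepsilon)$.

Finally, integrating (a) and (b) in $\circ$-norm gives
$$\|\gamma\|_\circ\le C\int_0^\tau|q|+\widehat O(\varepsilon R)=\tilde O(R),\qquad\|b\|_\circ\le C\int_0^\tau(|q|+|u|)+\widehat O(\varepsilon Z)=\tilde O(Z).$$

**Step 6: dependence on the query.** Substitute $g_{kj}=g_k^0+E_{kj}$ in (5.1). The term $g_k^0$ cancels from the derivatives of $q_j-q$ and $B_{kj}-b_k$.

For $r_k$ and $A$, apply (b) and (c) to the weights obtained by multiplying $w_i$ by a coordinate of $\bar x_i$. These weights have norm $\widehat O(D^{-1/2})$, and their sum is a coordinate of $\bar\mu$. We obtain
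$$\langle g_k^0\bar x\rangle=s_k\gamma_k\bar\mu+\widehat O(ZD^{-1/2}+\varepsilon Z|\bar\mu|)\quad\text{in $\circ$-norm},$$
$$|\langle\operatorname{av}_kg_k^0x_k\bar x^\top\rangle|\preceq ZD^{-1/2}+(V+\varepsilon Z)|\bar\mu|.$$
By (d) and Step 3, $\int_0^\tau|\bar\mu-u'|\preceq V+\varepsilon Z$. With (B.7), this gives $\int_0^\tau|\bar\mu|\preceq\zeta$.

We integrate the leading term by parts:
$$\int_0^\tau s_k\gamma_k\bar\mu=(s_k\gamma_ku)(\tau)-\int_0^\tau(s_k\gamma_k)'u+\int_0^\tau s_k\gamma_k(\bar\mu-u').$$
By (a) and (b), $\|(s\gamma)'\|_\circ\preceq Z(1+|\xi|)$. The right side therefore has $\circ$-norm $\widehat O(Z(V+\varepsilon Z))$. Together with Lemma B.2, this gives
$$\Delta(\tau)\le\widehat O(ZD^{-1/2}+\varepsilon Z^2)+C\int_0^\tau\sqrt nY(1+|\xi|)\Delta .$$
Now $\sqrt nY\le\min\{K,H\sqrt nZ\}$, where $R$ grows exponentially and $\sqrt nZ\le\sqrt H$. Hence $\int\sqrt nY(1+|\xi|)\le C\log H$. Grönwall's inequality yields
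$$\Delta\preceq ZD^{-1/2}+\varepsilon Z^2.$$
In particular, $\Delta\preceq R$ and $\sqrt n\Delta\preceq\varepsilon Z$.

The left sides of (B.2) are therefore $\tilde O(R)$ and $\tilde O(Z)$. This improves (B.2) strictly, so all the estimates hold on $[0,\bar\tau]$. ∎

### B.3 Proof of Lemma 5.2

We first show that the unstable mode grows at its full rate.

**Lemma B.3.** If $2\le\tau\le\bar\tau$ and $|w-\hat y|\le D^{-c}$ on $[0,\tau]$, then $\phi\ge\hat y\cdot\alpha\ge c'R/\log D$ at time $\tau$.

*Proof.* By (5.2), the sum $\varsigma=\phi+\hat y\cdot\alpha$ satisfies
$$\varsigma'\ge\kappa(1-2D^{-c})\varsigma+|\chi|.$$
Thus $\phi\ge\varsigma/2\ge c'|\chi|e^{\kappa\tau}$ from time $1$ on. Also $\hat y\cdot\alpha(\tau)\ge\frac\kappa2\int_{\tau-1}^\tau\phi$. Now use (E4). ∎

Let $\lambda\in(0,1]$ be a constant to be chosen, and define $\tau_1$ by $M(\tau_1)=H^{-\lambda}$. Applying Lemma 5.1 with a sufficiently smaller value of $\iota$ shows that $|w-\hat y|\le D^{-c}$ on $[0,\tau_1]$.

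Lemma B.3, monotonicity and $R(\bar\tau)\preceq R(\tau_1)$ now give $\phi\ge|\alpha|\succeq R$ on $[2,\bar\tau]$. They also give
$$\Phi:=D\phi^2/\sqrt n\ge H^{-\lambda-o(1)}\qquad\text{on }[\tau_1,\bar\tau].$$

Next we control the contribution of badly misclassified examples. Let
$$\mathcal C=\sum_i|w_i|(\bar m-m_i)=\frac1{nN}\sum_i\big(|\ell'(m_i)|-|\ell'(\bar m)|\big)(\bar m-m_i).$$
Every term of the last sum is nonnegative. If $m_i\le-1$, then $|\ell'(\bar m)|\le0.7|\ell'(m_i)|$, because $\bar m\ge0$. Hence $\sum_i|w_i|(m_i)_-\le\sqrt n+4\mathcal C$. By (B.6),
$$L\le8N(\sqrt n+\mathcal C).$$

Since $f$ is linear in $v$, we have $\sum_i|w_i|m_i=\frac D2(|v|^2)'$. By Lemma 5.1 and (5.2),
$$\bar m\sum_i|w_i|=\frac D{2\beta}\big((\hat y\cdot\alpha)^2\big)'+\widehat O(\varepsilon\sqrt n).$$
Also $\beta|v|^2\ge\operatorname{rms}(\gamma)^2\ge(\hat y\cdot\alpha)^2-\widehat O(\varepsilon Z^2)$. Integrating, we obtain
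$$\int_0^{\bar\tau}\mathcal C\preceq\varepsilon\sqrt n.\tag{B.12}$$

On $[\tau_1,\bar\tau]$, part (a), (E2) and $|\xi|\le C|\theta'|$ imply $|\theta'|\ge c\phi$. We also have $\Psi\le\bar m\le2\sigma\Phi$. Therefore
$$\Psi'\ge\frac{c\Phi}{1+\mathcal C/\sqrt n},\qquad(\log\Psi)'\ge c_*(1-\mathcal C/\sqrt n),$$
where $c_*>0$ does not depend on $\lambda$ or $\iota$.

By (B.12), the first inequality gives $\Psi(\tau_1+1)\ge H^{-\lambda-o(1)}$. Since $\bar\tau-\tau_1\ge(\log H)/(2\sigma)$, the second gives
$$\Psi(\bar\tau)\ge H^{c_*/(2\sigma)-\lambda-o(1)}.$$
Take $\lambda=\min\{1,c_*/(4\sigma)\}$. ∎

### B.4 Proof of Lemma 5.3

If $R\ge V$, Lemmas 5.1 and 5.2 give $\Xi\ge|q|\operatorname{rms}(\gamma)\succeq R^2\succeq Y^2$.

If $R\le V$, then $|\hat u|\succeq V$ by (E3) and (E4). Thus (B.9) gives $|u|\succeq V\min\{1,\sqrt n\tau\}$. In this phase $|g_{kj}|\preceq D^{-1/2}$, so (5.1) gives the crude bound $Y\preceq\sqrt n\tau$. Together with $Y\preceq V$, this yields $Y^2\preceq|u|\le\Xi$.

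For the Lipschitz bound, differentiate in the input:
$$\nabla_{x_k}f=(\operatorname{av}_jP_{kj})u+\operatorname{av}_jg_{kj}(q_j+Ax_j)+\operatorname{av}_lg_{lk}(r_l+A^\top x_l).$$
On regular inputs,
$$P_{kj}=1+\widehat O(\varepsilon),\qquad g_{kj}=\gamma_k+\widehat O(\varepsilon|\gamma_k|+\varepsilon Y+|u|).$$
Since $\Delta\le Y/\sqrt n$, Cauchy–Schwarz gives
$$\operatorname{rms}_k(\nabla_{x_k}f-u-\gamma_kq)\preceq\varepsilon(|u|+Y^2)\preceq\varepsilon\Xi .$$
The regular inputs form a convex set, so the claim follows. ∎

## Appendix C Proof of Theorem 3.3

Fix $\delta_0>0$ and restrict to the event $|\hat e^\top v^*|\ge\delta_0$. By Lemma E.1, its limiting probability tends to one as $\delta_0\to0$. We will choose $K$ large in terms of $\delta_0$ and $\Lambda$.

Here $M\le\varepsilon^4nZ^2$. By Lemma 5.1, $|w-\hat y|\preceq\varepsilon$ and $L=\log2-o(1)$ on $[0,\bar\tau]$. If $nZ^2$ reached $H$, Lemma B.3 would give $\sqrt n|q|\to\infty$. Therefore $\bar\tau$ is reached with $\sqrt nY=K$.

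Parts (a) and (b) of Lemma B.1 give
$$\gamma_\star'=\beta s_\star q^\top\mu_\star+\widehat O(\varepsilon+|\xi|),\qquad b_\star'=\beta\gamma_\star\gamma_\star'+\widehat O(\varepsilon+|\xi|).$$
Hence $b_\star=\beta\gamma_\star^2/2+o(1)$ and $s_\star\ge1-o(1)$. By (E3),
$$q^\top\mu_\star=\sigma\sqrt{2n/\pi}\,\phi\,\hat e^\top v^*+\widehat O(\varepsilon).$$
By (5.2), $\kappa\int_0^\tau\phi\ge\phi-\tau|\chi|$. Integrating the equation for $\gamma_\star$ therefore gives
$$|\gamma_\star|\ge\tfrac12\delta_0\sqrt n\phi-o(1).$$

At time $\bar\tau$, Lemma 5.1 now yields
$$K=\sqrt nY\le2\sqrt n\phi+|\gamma_\star|+|b_\star|+o(1)\le(1+4/\delta_0)|\gamma_\star|+\gamma_\star^2+o(1).$$
For large $K$, this forces $b_\star\ge\log(2\Lambda)$. On regular inputs, Lemma 5.1 also gives $h_{kj}=b_\star\mathbf 1\{k=\star\}+o(1)$, with $b_\star\le K$. The stated attention weights follow. Letting $\delta_0\to0$ completes the proof. ∎

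## Appendix D Proof of Theorem 4.1

### D.1 Calculations for initial iterations

Let $\bar y=\operatorname{av}_iy_i$. The first step gives
$$W^{(1)}=0,\qquad c_k^{(1)}=\frac{\eta\rho\bar y}2,\qquad u^{(1)}=\frac{\eta D}2\operatorname{av}_iy_i\bar x_i,$$
$$F_i^{(1)}=\tfrac12\eta\rho D\bar y+Du^{(1)\top}\bar x_i.\tag{D.1}$$
The relevant group contributes $\eta\sigma v^*/\sqrt{2\pi}+\tilde O(n^{-1/2})$ to $u^{(1)}$. The other groups contribute an independent $N(0,\eta^2\sigma^2(D-1)I/(4n))$ vector. Thus, with high probability,
$$\frac{1+\sqrt{D/n}}{\log\log D}\le|u^{(1)}|\le\tilde O(1+\sqrt{D/n}).$$

In this appendix, $\langle\cdot\rangle$, $\xi$ and $\mu_k$ use the unnormalized weights $\omega^{(1)}$. By (E1), $|\mu_k|\le C$. Put
$$\tilde e=u^{(1)}/|u^{(1)}|,\qquad\Lambda_0=\eta\rho|u^{(1)}|,\qquad\Sigma=\sigma^2I+\bar T-\bar x\bar x^\top.$$
The second step gives
$$
\begin{aligned}
q_j&=\Lambda_0\langle\Sigma\rangle\tilde e,& B_{kj}&=\Lambda_0\beta\tilde e^\top(\mu_k-\bar\mu),\\
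r_k&=\Lambda_0\langle\tilde e^\top(x_k-\bar x)\,\bar x\rangle,& A&=(\Lambda_0/\beta)\langle\Sigma\tilde e\bar x^\top\rangle .
\end{aligned}
$$
On regular inputs, therefore,
$$h^{(2)}_{kj}/\Lambda_0=\sigma^2\xi\,\tilde e^\top x_k+\beta\tilde e^\top(\mu_k-\bar\mu)+\tilde O(D^{-1/2}).\tag{D.2}$$
We call the sum of the two explicit terms the *score* of $k$.

**The case $\nu>3$.** By (D.1),
$$F_i^{(1)}/\sqrt D=\frac{\eta\sigma}{\sqrt{2\pi}}\sqrt D\,v^{*\top}\bar x_i+O(D^{-c}).$$
Outside an $O(D^{-c})$ fraction of the indices, we therefore have $\tanh(F_i^{(1)}/2)=\operatorname{sign}(v^{*\top}\bar x_i)+O(D^{-c})$, after decreasing $c$. This sign has mean zero. By exchangeability, its correlation with each $x_k$ is $O(D^{-1/2})$.

Now use (B.5), concentration, and Cauchy–Schwarz on the exceptional indices. Uniformly in $k$, we get
$$\xi=O(D^{-c}),\qquad\mu_k=\frac{\sigma v^*}{\sqrt{2\pi}}\mathbf 1\{k=\star\}+o(1).$$
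Since $\tilde e\to v^*$, (D.2) shows that the logit of $\star$ exceeds all others by $cD$. This proves part 1.

**The case $\nu<3$.** With high probability, $|\bar y|\ge1/(\sqrt n\log D)$. The first term of (D.1) then exceeds the second by a polynomial factor, and $|F_i^{(1)}|\ge\sqrt D$. Hence
$$\omega_i^{(1)}=\frac{y_i}n\mathbf 1\{y_i\ne\operatorname{sign}\bar y\}+O(e^{-\sqrt D}),\qquad|\xi|=\tfrac12+o(1).\tag{D.3}$$
For a fresh input, the score of $\star$ is bounded in probability. The largest other score is at least $c\sqrt{\log D}$ with high probability. Since $\Lambda_0\sqrt{\log D}/D\to\infty$, part 2 follows.

### D.2 Attention freezes when $\nu<1$

Replace $\omega^{(1)}$ by its leading term in (D.3). This changes the logits by a superpolynomially small amount.

Conditionally on the relevant group, independence across examples gives
$$\langle\bar T\rangle,\ \langle\bar x\rangle,\ \langle x_k\bar x^\top\rangle=\tilde O((nD)^{-1/2}),$$
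uniformly in $k$. For the last quantity, condition also on group $k$. The conditioned groups contribute only $\tilde O(1/D)$. The error in (D.2) thus improves to $\tilde O((nD)^{-1/2})$, which is polynomially smaller than $1/n$.

Fix $i$. Condition on the other examples, on $x_{i\star}$, and on $\sum_{k\ne\star}x_{ik}$. This fixes $\tilde e$ and the weights, while the differences between the $x_{ik}$, $k\ne\star$, retain their law. Up to a common shift, the irrelevant scores on $X_i$ are therefore independent Gaussians with a common variance of constant order.

By Lemma E.2 and a union bound, the two largest irrelevant scores differ by at least $c/(n\log^2D)$ on every training input. The same conditioning gives, for both signs and all $i$,
$$\max_{k\ne\star}(\pm\tilde e^\top x_{ik})\ge(1-o(1))\sigma\sqrt{2\log D}.$$
In contrast, $\max_i|x_{i\star}|\le(1+o(1))\sigma\sqrt{2\nu\log D}$.

Each training input consequently has an index $k_i\ne\star$ whose logit exceeds all others, in every column, by
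$$\Lambda_0/(n\log^3D)\ge2(D/n)^{5/4}.$$
As long as $|W^{(t)}-W^{(2)}|\le D^{-2}$, the logits move by $o(1)$. Since $|v^{(t)}|\le\eta D^{3/2}t$, we then have
$$|\nabla_WL|\le D^Ct\exp(-(D/n)^{5/4}).$$
Induction gives $|W^{(t)}-W^{(2)}|\le D^{-2}$ for all $2\le t\le e^{D/n}$.

Let $J=\{\star,k_1,\dots,k_n\}$. Indices outside $J$ receive exponentially small attention on the sample. Thus, for $k\notin J$,
$$c_k^{(t)}=\eta\rho(\bar y/2+\xi)+o(1),\qquad\text{so }|c_k^{(t)}|\ge1.$$

For a fresh input, let $k(X)$ maximize the score outside $J$. Since $|J|\le D^\nu+1$, the same comparison of Gaussian maxima applies. Together with Lemma E.2, it shows that with probability $1-o(1)$, the logit of $k(X)$ exceeds all others by $\Lambda_0/\log^3D\ge2D$. Hence $S^{(t)}_{\star j}\le e^{-D}$ and
$$f(X)=D\big(u^\top x_{k(X)}+c_{k(X)}\big)+O(e^{-D}).$$

A centered Gaussian density is bounded by an absolute constant outside $[-1/2,1/2]$, whatever its variance. Thus $\mathbb P(|u^\top x_k+c_k|\le D^{-2})\le CD^{-2}$ for $k\notin J$. By a union bound, the prediction equals $\operatorname{sign}(u^\top x_{k(X)}+c_{k(X)})$ with probability $1-o(1)$. This sign does not depend on $x_\star$, so the test error is $1/2+o(1)$. ∎

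## Appendix E Technical lemmas

**Lemma E.1.** With high probability, (E1) holds. If $\nu<1$, so do (E2)–(E4).

- **(E1)** Every $X_i$ is regular, and $\bar x_i$, $\bar T_i$, $\operatorname{av}_kx_{ik}^{\otimes3}$ are $\tilde O(D^{-1/2})$. For each fixed $m$, all the averages $\operatorname{av}_i|x_{ik}|^m$ and $\operatorname{av}_k|x_{ik}|^m$ are at most $C$.
- **(E2)** For all unit $w,\tilde w$,
$$\operatorname{av}_k\mu_k(w)\mu_k(\tilde w)^\top=\sigma^2(w\cdot\tilde w)I+O(\sqrt{n/D}).$$
Also $\|\mu\|_\circ+\|\Gamma\|_\circ\le C$ and $|\bar\mu|+|\bar\Gamma|=\tilde O(\sqrt{n/D})$.
- **(E3)** At $w=\hat y$, we have $\xi=\tilde O(1)$, $\ \bar\mu,\bar\Gamma=\tilde O(D^{-1/2})$, and $\mu_k=\sigma\sqrt{2n/\pi}\,v^*\mathbf 1\{k=\star\}+\tilde O(1)$. Moreover,
$$\operatorname{av}_i\psi_i\psi_i^\top=I+\tilde O(n^{-1/2}),\qquad\operatorname{av}_i|\psi_i|^4\le C,\qquad\operatorname{av}_i\psi_i\otimes\bar T_i=\tilde O(V).$$
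- **(E4)** $1/\log D\le D\sqrt n|\chi|\le\log D$.

For $\nu<1$, $\hat e^\top v^*$ also converges in law to an almost surely nonzero variable.

*Proof.* Statements (E1) and (E3) concern polynomially many averages of independent variables with stretched-exponential tails. Truncate at a power of $\log D$, and apply Bernstein's inequality and a union bound. The mean of $\psi_i\otimes\bar T_i$ is zero because odd Gaussian moments vanish.

For (E2), we use two published results.

- The singular values of a $D\times m$ standard Gaussian matrix, $m\le D$, lie in $\sqrt D\pm(\sqrt m+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Taking $m=nd$ and $s=\sqrt n$ gives the first claim.
- A $D\times D$ matrix with i.i.d. centered entries of fixed law, unit variance and finite fourth moment has operator norm $(2+o(1))\sqrt D$ with high probability (Yin et al., 1988). The $n\times D$ array formed by one entry of $T_{ik}$ is a rescaled submatrix of such a matrix. This gives $\operatorname{rms}(\Gamma)\le C$.

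The remaining bounds in (E2) follow from (E1) and Cauchy–Schwarz.

Finally, condition on the relevant group. Up to $o(1)$,
$$\sqrt D\big(\bar\mu(\hat y),\bar\Gamma(\hat y)\big)=(nD)^{-1/2}\sum_{i,\,k\ne\star}y_i(x_{ik},T_{ik}).$$
By Lyapunov's central limit theorem, this converges to $(g,G)$, where $g\sim N(0,\sigma^2I)$ and $G$ is a nondegenerate symmetric Gaussian matrix. They are independent, since $x_{ik}$ and $T_{ik}$ are uncorrelated. Thus $D\sqrt n\chi$ converges in law to $Gg/\sigma^2$, and $v^{*\top}Gg\ne0$ almost surely. ∎

**Lemma E.2.** Consider at most $D$ independent Gaussians with variance one and arbitrary means. For $0<s\le1$, the probability that the two largest differ by at most $s$ is at most $s(\log D+2)+De^{-(\log D)^2/2}$.

*Proof.* Let $G_k$ be the centered $k$-th variable. Let $t_k$ be the threshold, determined by the others, that $G_k$ must exceed for this variable to be the largest. The Gaussian hazard rate at $x$ is at most $\max\{x,0\}+1$. Hence, when $t_k\le\log D$,
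$$\mathbb P(t_k\le G_k\le t_k+s\mid t_k)\le s(\log D+2)\,\mathbb P(G_k\ge t_k\mid t_k).$$
Sum over $k$, using $\sum_k\mathbb P(G_k\ge t_k)=1$, and add $\mathbb P(\max_kG_k>\log D)$. ∎
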